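# The Worst-Case Error of the Kiefer-Wolfowitz Algorithm for Arbitrary Tuning Sequences

Claude

*Autonomous unpublished manuscript*

We determine the worst-case mean-squared error of the Kiefer-Wolfowitz (KW) algorithm to within a factor of two, at every iteration, over the function class studied by Broadie, Cicek and Zeevi (2011). The upper bound holds for all positive tuning sequences. The matching lower bound requires only a cap on the step size. We deduce necessary and sufficient conditions for mean-square convergence and find tuning sequences that asymptotically minimize the bounds. With these sequences, the worst-case error is asymptotically within a factor of 4.67 of that of any procedure, whatever the condition number and noise level. In two or more dimensions, we show that the bias of the version with spherical random directions grows like the square root of the condition number.

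*Key words:* stochastic approximation, Kiefer-Wolfowitz algorithm, worst-case analysis, tuning sequences, minimax risk

## 1. Introduction

**Background and motivation.** To locate the maximizer $x^*$ of a function $f$ from noisy evaluations $\widetilde f$, Kiefer and Wolfowitz (1952) proposed the recursion

$$X_{n+1}=X_n+a_n\,\frac{\widetilde f(X_n+c_n)-\widetilde f(X_n-c_n)}{c_n},\qquad n\ge1,\tag{1}$$

where $\{a_n\}$ and $\{c_n\}$ are positive deterministic tuning sequences. A standard setting takes $f$ differentiable, with

(F1) $K_0|x-x^*|\le|f'(x)|\le K_1|x-x^*|$ for all $x$;

(F2) $f'(x)(x-x^*)<0$ for all $x\ne x^*$.

Such a function need not be concave, and its derivative need not be Lipschitz.

Early bounds on the mean-squared error (MSE), such as that of Dupač (1957), concern polynomial sequences. Broadie et al. (2011, Theorem 1) allow any bounded sequences for which, with some positive $A<4K_0$,

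(S1) $a_n/c_n^2\le(a_{n+1}/c_{n+1}^2)(1+Aa_{n+1})$;

(S2) $c_n^2\le c_{n+1}^2(1+Aa_{n+1})$;

(S3) $a_n\to0$;

(S4) $c_n^4/a_n$ is bounded above or bounded away from zero.

They prove that the MSE is then $O(\max\{a_n/c_n^2,\,c_n^2\})$. Their theorem has no accompanying lower bound, and it excludes irregular sequences and steps that are small relative to $1/K_0$. Also, its constant in front of $c_n^2$ is at least $(K_1/2K_0)^2$.

Later work gives upper bounds in related settings. Hu and Fu (2025) obtain finite-time bounds for finite-difference methods on convex problems. Hu et al. (2021) and Karandikar and Vidyasagar (2023) treat general biased gradients. For smooth strongly concave functions, the analysis of Akhavan et al. (2020) gives, in one dimension, an MSE of order $\sqrt{K_1/K_0}\;\sigma/(K_0\sqrt n)$ for averaged iterates under a particular tuning. Here $\sigma$ is the noise level. The exponent of $n$ is optimal (Polyak and Tsybakov 1990).

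Interval-elimination methods need less smoothness. Carpentier et al. (2026) attain optimization error $O(n^{-1/2})$ for bounded concave functions on an interval under sub-Gaussian noise. Combes and Proutière (2014) treat unimodal functions at the cost of a logarithmic factor. To our knowledge, no earlier result identifies the worst-case error of (1) for general tuning sequences, or the joint dependence of the minimax MSE under (F1)–(F2) on $K_0$, $K_1$ and $\sigma$.

**Main contributions.** Theorem 1 shows that two explicit scalar recursions determine the worst-case MSE within a factor of two. It uses none of (S1)–(S4) and requires only finite noise variance. It leads to the following results.

- The bound of Broadie et al. holds without (S4), with leading constants that stay bounded as $K_1$ grows (Proposition 1).
- The sequences that give mean-square convergence can be characterized exactly (Theorem 2).
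- The bounds can be minimized over all sequences. The resulting decay exponent of the difference width depends on $K_1/K_0$ (Theorem 3).
- The minimax MSE has order $(1-K_0/K_1)\,\sigma/(K_0\sqrt n)$, with universal constants, and the last iterate of (1) attains it (Theorems 3 and 4).

The upper bound controls the distance from $X_n$ to an interval around $x^*$. This device goes back to the convergence proof of Dvoretzky (1956). Our addition is to let the interval follow the noiseless trajectory of an extremal function, which makes the bound sharp.

**Remainder of the paper.** Section 2 states the two-sided bounds and their implications. Section 3 treats tuning for a given horizon, and Section 4 treats higher dimensions. Proofs are collected in Section 5.

## 2. Two-Sided Bounds and Their Implications

### 2.1. Bounds on the worst-case mean-squared error

Fix $0<K_0<K_1$ and $\sigma>0$, and write

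$$K=(K_0+K_1)/2,\qquad \delta=(K_1-K_0)/2.$$

Let $\mathcal G_n$ be the history before the $n$th pair of evaluations. Let $\xi_n$ be the error in the observed difference $\widetilde f(X_n+c_n)-\widetilde f(X_n-c_n)$. We assume

$$\mathbb E[\xi_n\mid\mathcal G_n]=0,\qquad \mathbb E[\xi_n^2\mid\mathcal G_n]\le\sigma^2.\tag{2}$$

Fix a starting point $X_1$ and a number $m_1\ge0$. The *worst-case MSE* $R_n$ is the supremum of $\mathbb E(X_n-x^*)^2$ over all noise satisfying (2) and all $f$ satisfying (F1)–(F2) with $|X_1-x^*|\le m_1$.

Put

$$\rho_n=\max\{|1-2K_0a_n|,\,|1-2K_1a_n|\}=|1-2Ka_n|+2\delta a_n.$$

Starting from $m_1$ and $v_1=0$, define

$$m_{n+1}=\rho_nm_n+\delta a_n\frac{(c_n-m_n)_+^2}{c_n},\qquad v_{n+1}=\rho_n^2v_n+\sigma^2\frac{a_n^2}{c_n^2},\tag{3}$$

where $x_+=\max\{x,0\}$. We call a step *moderate* if $a_n\le1/(K_0+K_1)$. For such a step, $\rho_n=1-2K_0a_n$. The cap is the step size that minimizes $\rho_n$, so exceeding it worsens both the contraction and the noise.

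**Theorem 1.** *Let $\{a_n\}$ and $\{c_n\}$ be any positive sequences.*

*(i) For all $n\ge1$, $R_n\le(m_n+\sqrt{v_n})^2$. If in addition $\mathbb E[e^{s\xi_k}\mid\mathcal G_k]\le e^{s^2\sigma^2/2}$ for all real $s$ and all $k$, then*

$$\mathbb P\big(|X_n-x^*|>m_n+z\sqrt{v_n}\big)\le2e^{-z^2/2},\qquad z>0.\tag{4}$$

*(ii) If all steps are moderate, then for all $n\ge1$,*

$$m_n^2+v_n\ \le\ R_n\ \le\ (m_n+\sqrt{v_n})^2\ \le\ 2(m_n^2+v_n).\tag{5}$$

*(iii) If $a_n$ is moderate for all $n\ge n_0$, then there is $\varepsilon>0$ such that $R_n\ge\varepsilon(m_n^2+v_n)$ for all $n>n_0$.*

*Proof outline.* Take $x^*=0$. The sequence $\{m_n\}$ bounds every noiseless trajectory. For moderate steps it is itself the noiseless trajectory of

$$f^\sharp(x)=\begin{cases}-K_0x^2/2,&x\ge0,\\-K_1x^2/2,&x<0.\end{cases}$$

The mean step multiplies the distance to $[-m_n,m_n]$ by at most $\rho_n$, and the noise adds at most its variance to the mean-square distance. This gives (i). For (ii), rare large errors produce the full variance $v_n$ while leaving the typical trajectory at $m_n$.

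*Remark 1.* **(The bias switches off)** An asymmetric peak displaces the zero of the finite difference, as has long been known (cf. Burkholder 1956). Recursion (3) shows that the worst-case displacement stops growing once $m_n\ge c_n$. Indeed, $m_{n+1}\le\rho_n\max\{m_n,c_n\}$, and for moderate steps this bound does not involve $K_1$.

*Remark 2.* **(Random starts and truncation)** The MSE bound in (i) holds for random $X_1$ if we set $v_1=\mathbb E(|X_1-x^*|-m_1)_+^2$. Part (i) also holds when the iterates are projected onto intervals containing $x^*$, because projection cannot increase $|X_n-x^*|$.

### 2.2. Implications

#### 2.2.1. Regular tuning sequences

For $0\le A<4K_0$, let $b_A$ be the root in $(0,1)$ of

$$(K_1-K_0)(1-b)^2=(4K_0-A)\,b.$$

In particular, $b_0=(\sqrt{K_1}-\sqrt{K_0})/(\sqrt{K_1}+\sqrt{K_0})$.

We call the sequences *slowly changing* if $a_n\to0$, $\sum a_n=\infty$, and both $a_{n-1}/a_n$ and $c_{n-1}/c_n$ equal $1+o(a_n)$. Polynomial sequences with $a_n\propto n^{-\alpha}$, $0<\alpha<1$, are examples.

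**Proposition 1.** *(i) Under (S1)–(S3) with $A<4K_0$,*

$$R_{n+1}\le(1+o(1))\left(b_Ac_n+\frac{\sigma}{c_n}\sqrt{\frac{a_n}{4K_0-A}}\right)^2.$$

*(ii) For slowly changing sequences, $m_{n+1}\sim b_0c_n$ and $v_{n+1}\sim\sigma^2a_n/(4K_0c_n^2)$.*

Part (i) implies Theorem 1 of Broadie et al. (2011), and its bias coefficient $b_A$ is always below one. Part (ii) yields exact constants. If the sequences are slowly changing, all steps are moderate, and $c_n^4/a_n$ tends to $0$ or $\infty$, then (5) gives

$$R_{n+1}\sim b_0^2c_n^2+\frac{\sigma^2a_n}{4K_0c_n^2}.$$

#### 2.2.2. Necessary and sufficient conditions for convergence

When $\sum a_n=\infty$, let $N(n)$ be the least $N\ge n$ with $\sum_{k=n}^Na_k\ge1$.

**Theorem 2.** *For any positive tuning sequences, the following are equivalent.*

*(a) $R_n\to0$ for every $m_1$.*

*(b) $\mathbb EX_n^2\to0$ for $f=f^\sharp$, some starting point, and some noise satisfying (2) with conditional variance exactly $\sigma^2$.*

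*(c) $\sum_na_n=\infty$ and*

$$\lim_{n\to\infty}\ \sum_{k=n}^{N(n)}\left(a_kc_k+\frac{a_k^2}{c_k^2}\right)=0.\tag{6}$$

Kiefer and Wolfowitz assumed that $\sum a_nc_n$ and $\sum a_n^2/c_n^2$ are finite. Blum (1954) removed the first assumption, and Broadie et al. removed the second. Theorem 2 shows that each is needed exactly in the local form (6). Conditions on windows of this kind are familiar from pathwise analyses of the noise; see Kushner and Clark (1978) and Wang et al. (1996).

The widths need not tend to zero, or even be bounded. For example, take $a_n=1/n$, with $c_n=\sqrt n$ at powers of two and $c_n=n^{-1/4}$ elsewhere. Then $N(n)\le3n$, and the sum in (6) is $O(n^{-1/4})$.

## 3. Finite-Horizon Tuning

### 3.1. Optimizing over all tuning sequences

Suppose that the number of iterations $n$ is known. Put $q=(K_1-K_0)/(K_1+K_0)$ and $\beta=K_1/K_0$. For a parameter $z>0$, consider

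$$a_k=\frac{1-q/2}{2K_0(k+\beta)},\qquad c_k=\Big(1-\frac q2\Big)\left(\frac{z\sigma}{qK_0\sqrt n}\right)^{1/2}\left(\frac n{k+\beta}\right)^{q/2}.\tag{7}$$

All of these steps are moderate.

**Theorem 3.** *Fix $m_1>0$. With the infimum taken over all positive sequences, which may depend on $n$,*

$$\lim_{n\to\infty}\sqrt n\ \inf\,(m_{n+1}^2+v_{n+1})=\frac{q\sigma}{2K_0}.\tag{8}$$

*The sequences (7) satisfy*

$$\max\{m_{n+1}^2,\ z^2v_{n+1}\}\le(1+o(1))\frac{zq\sigma}{4K_0\sqrt n}.\tag{9}$$

*For $z=1$ they therefore attain (8), and they give $R_{n+1}\le(1+o(1))\,q\sigma/(K_0\sqrt n)$.*

*Remark 3.* **(The decay exponent)** The final width in (7) has the usual order $n^{-1/4}$. Within the run, however, the widths decay with exponent $q/2$. This exponent ranges over $(0,1/2)$ and equals $1/4$ only when $K_1=3K_0$.

### 3.2. Comparison with arbitrary procedures

**Theorem 4.** *Suppose evaluations have independent additive $N(0,\sigma^2/2)$ errors. For $z>0$, define $r>0$ by*

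$$r^2=\frac{(K_1-K_0)\,z\sigma}{2K_0K_1\sqrt n}.$$

*There are two functions satisfying (F1)–(F2), with maximizers $X_1\pm r$, such that every estimator $\widehat x$ based on $2n$ sequentially chosen evaluations satisfies*

$$\max_\pm\mathbb P(|\widehat x-x^*|\ge r)\ge\mathbb P\big(N(0,1)>z\big),\qquad \max_\pm\mathbb E(\widehat x-x^*)^2\ge r^2e^{-z^2}.$$

Let $R_n^*$ be the least worst-case MSE of any procedure that uses $n$ pairs of evaluations, with $m_1>0$ fixed. Taking $z^2=1/2$ in Theorem 4 and $z=1$ in Theorem 3 gives, for large $n$,

$$\frac1{2\sqrt{2e}}\cdot\frac{K_1-K_0}{K_1}\cdot\frac{\sigma}{K_0\sqrt n}\ \le\ R_n^*\ \le\ (1+o(1))\,\frac{K_1-K_0}{K_1+K_0}\cdot\frac{\sigma}{K_0\sqrt n}.$$

The limiting ratio of the two sides is below $2\sqrt{2e}<4.67$.

The match is closer for confidence intervals under Gaussian noise. By (4) and (9), the squared error of (1) is at most $(1+o(1))zq\sigma/(K_0\sqrt n)$ with probability at least $1-2e^{-z^2/2}$. Let $n\to\infty$ and then let the confidence level tend to one. By Theorem 4, the resulting radius exceeds the smallest uniformly valid fixed radius by a factor of at most $\sqrt{2K_1/(K_0+K_1)}<\sqrt2$.

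*Remark 4.* **(Scope)** The sequences (7) use $K_0$, $K_1$, $\sigma$ and $n$. They asymptotically minimize both bounds in (5). We do not determine the exact constant of $R_n$ when $m_n^2$ and $v_n$ have the same order.

## 4. Further Extensions

Let $d\ge2$, and let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable with

$$\|\nabla f(x)+K(x-x^*)\|\le\delta\|x-x^*\|.\tag{10}$$

In one dimension, inequality (10) is equivalent to (F1)–(F2). In any dimension, it holds for $K_0$-strongly concave functions with $K_1$-Lipschitz gradient.

We use the spherical directions of Nemirovski and Yudin (1983); see also Flaxman et al. (2005). The recursion is

$$X_{n+1}=X_n+a_nd\,\frac{\widetilde f(X_n+c_nS_n)-\widetilde f(X_n-c_nS_n)}{c_n}\,S_n.$$

Here $S_n$ is uniform on the unit sphere and independent of $\mathcal G_n$, and (2) holds conditionally on $\mathcal G_n$ and $S_n$. Let $R_n^{(d)}$ be the corresponding worst-case MSE.

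**Theorem 5.** *(i) For any positive sequences, $R_n^{(d)}\le(\bar m_n+\sqrt{\bar v_n})^2$, where $\bar m_1=m_1$, $\bar v_1=0$ and*

$$\bar m_{n+1}=|1-2Ka_n|\,\bar m_n+2\delta a_n\sqrt{\bar m_n^2+c_n^2},$$

$$\bar v_{n+1}=\rho_n^2\bar v_n+d^2a_n^2\left[\frac{\sigma^2}{c_n^2}+4K_1^2\big(\sqrt{\bar v_n}+\bar m_n+c_n\big)^2\right].$$

*(ii) For slowly changing sequences with $c_n\to0$, put*

$$B_n=\frac{K_1-K_0}{2\sqrt{K_0K_1}}\,c_n,\qquad V_n=\frac{d^2\sigma^2a_n}{4K_0c_n^2}.$$

*Then*

$$(1-o(1))\max\left\{\Big(\frac{d-1}{d+2}\Big)^2B_n^2,\ V_n\right\}\le R_{n+1}^{(d)}\le(1+o(1))\big(B_n+\sqrt{V_n}\big)^2.$$

The two sides agree up to a universal constant. For large $K_1/K_0$, the worst-case bias is thus of order $\sqrt{K_1/K_0}\,c_n$ in every dimension $d\ge2$, whereas it is asymptotically below $c_n$ when $d=1$.

## 5. Proofs

We take $x^*=0$, except in the proof of Theorem 4. We use the following fact several times.

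**(E)** Suppose $a_n\to0$, $\sum a_n=\infty$, $\eta>0$ and $y_n\ge0$. If $y_n\le(1-(\eta+o(1))a_n)y_{n-1}+o(a_n)$, then $y_n\to0$.

Indeed, for each $\varepsilon>0$ we eventually have $(y_n-\varepsilon)_+\le(1-\eta a_n/2)(y_{n-1}-\varepsilon)_+$.

### Proof of Theorem 1

**Step 1: The mean step.** Conditions (F1)–(F2) say that $|f'(u)+Ku|\le\delta|u|$. Since $f'$ is locally bounded, $f$ is the integral of its derivative. Hence

$$X_{n+1}=T_n(X_n)+\frac{a_n}{c_n}\xi_n,\qquad T_n(x)=x+\frac{a_n}{c_n}\int_{x-c_n}^{x+c_n}f'(u)\,du.$$

The identity $c^{-1}\int_{x-c}^{x+c}|u|\,du=2|x|+(c-|x|)_+^2/c$ gives

$$|T_n(x)|\le\Phi_n(|x|),\qquad \Phi_n(m):=\rho_nm+\delta a_n(c_n-m)_+^2/c_n.$$

On $[0,\infty)$, the derivative of $\Phi_n$ lies between $\rho_n-2\delta a_n\ge0$ and $\rho_n$. So $\Phi_n$ is nondecreasing and $\rho_n$-Lipschitz there, and $m_{n+1}=\Phi_n(m_n)$.

For $f^\sharp$ we have $f'(u)=-Ku+\delta|u|$. Its mean map $T_n^\sharp$ is therefore convex, has slope in $[1-2K_1a_n,\,1-2K_0a_n]$, and satisfies $T_n^\sharp(0)=\delta a_nc_n$. If $a_n$ is moderate, then $T_n^\sharp=\Phi_n$ on $[0,\infty)$.

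**Step 2: Part (i).** Let $D_n=(|X_n|-m_n)_+$. Let $Y_n$ be $T_n(X_n)$ minus its projection onto $[-m_{n+1},m_{n+1}]$. Then $Y_n$ is $\mathcal G_n$-measurable, and

$$|Y_n|\le\big(\Phi_n(|X_n|)-\Phi_n(m_n)\big)_+\le\rho_nD_n,\qquad D_{n+1}\le\Big|Y_n+\frac{a_n}{c_n}\xi_n\Big|.\tag{11}$$

By (2), $\mathbb ED_{n+1}^2\le\rho_n^2\mathbb ED_n^2+\sigma^2a_n^2/c_n^2$, so $\mathbb ED_n^2\le v_n$. The MSE bound follows from $|X_n|\le m_n+D_n$ and Minkowski's inequality.

In the sub-Gaussian case, (11) gives

$$\mathbb E[\cosh(sD_{n+1})\mid\mathcal G_n]\le\cosh(s\rho_nD_n)\exp\big(s^2\sigma^2a_n^2/(2c_n^2)\big).$$

By induction, $\mathbb E\cosh(sD_n)\le e^{s^2v_n/2}$ for all $s$. Markov's inequality with $s=z/\sqrt{v_n}$ proves (4) for $n\ge2$. The case $n=1$ is trivial.

**Step 3: Part (ii).** Clearly $R_1=m_1^2$. Fix $n\ge1$, take $X_1=m_1$, and let $\bar c=\max_{k\le n}c_k$. Define $f'(x)=-\kappa(x)x$, where $\kappa=K_1$ on $[-\bar c,0)$, $\kappa=K_0$ outside $[-2\bar c,0)$, and $\kappa$ interpolates linearly on $[-2\bar c,-\bar c]$.

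This function satisfies (F1)–(F2), and its derivative agrees with that of $f^\sharp$ on $[-\bar c,\infty)$. Since $f'(x)+K_0x$ is bounded, so is $T_k(x)-\rho_kx$ for each $k\le n$.

Give the $2n$ evaluations independent additive errors equal to $L$ or $-L$, each with probability $\sigma^2/(4L^2)$, and zero otherwise. Then (2) holds. Let $L\to\infty$ and consider the following disjoint events.

- With probability $1-o(1)$, all errors vanish. Then $X_k=m_k$ for all $k\le n+1$.
- For each $j\le n$, with probability $(1+o(1))\sigma^2/L^2$, exactly one error is nonzero and it occurs at iteration $j$. Then $|X_{n+1}|=L(a_j/c_j)\prod_{k=j+1}^n\rho_k+O(1)$.

Adding their contributions yields

$$R_{n+1}\ge m_{n+1}^2+\sigma^2\sum_{j=1}^n\frac{a_j^2}{c_j^2}\prod_{k=j+1}^n\rho_k^2=m_{n+1}^2+v_{n+1}.$$

**Step 4: Part (iii).** Take independent $\xi_k\sim N(0,\sigma^2)$, and put $\Pi_n=\prod_{k=n_0}^{n-1}\rho_k$. For $f(x)=-K_0x^2/2$, the variance of $X_n$ obeys the recursion for $v_n$ from time $n_0$ on. Thus for $n>n_0$,

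$$R_n\ge v_n-v_{n_0}\Pi_n^2\ge\left(\frac{\sigma a_{n_0}}{c_{n_0}\rho_{n_0}}\right)^2\Pi_n^2.$$

So $\Pi_n^2$ and $v_n$ are at most constant multiples of $R_n$.

For $f^\sharp$, put $\mu_n=\mathbb EX_n$. Jensen's inequality gives $\mu_{n+1}\ge T_n^\sharp(\mu_n)$. For $n\ge n_0$, the map $T_n^\sharp$ is nondecreasing on $[0,\infty)$ and has slope at most $\rho_n$ everywhere. Hence

$$(m_{n+1}-\mu_{n+1})_+\le\rho_n(m_n-\mu_n)_+.$$

It follows that $m_n\le\sqrt{R_n}+|m_{n_0}-\mu_{n_0}|\Pi_n$, so $m_n^2$ is also at most a constant multiple of $R_n$. ∎

### Proof of Proposition 1

For large $n$ we have $\rho_n=1-2K_0a_n$. Put $w_n=m_{n+1}/c_n$ and $u_n=v_{n+1}c_n^2/a_n$. Then

$$w_n=\phi_n\Big(w_{n-1}\frac{c_{n-1}}{c_n}\Big),\qquad u_n=\rho_n^2\,\frac{a_{n-1}/c_{n-1}^2}{a_n/c_n^2}\,u_{n-1}+\sigma^2a_n,\tag{12}$$

where $\phi_n(w)=\rho_nw+\delta a_n(1-w)_+^2$ is nondecreasing and $\rho_n$-Lipschitz on $[0,\infty)$.

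(i) Multiplying (S1) by (S2) and iterating gives $a_1\le a_n\exp(2A\sum_{k\le n}a_k)$. With (S3), this forces $\sum a_n=\infty$.

By (S2), $c_{n-1}/c_n\le1+Aa_n/2$. By the definition of $b_A$,

$$\phi_n\big(b_A(1+Aa_n/2)\big)\le b_A-(2K_0-A/2)a_nb_A+\delta a_n(1-b_A)^2=b_A.$$

Therefore $(w_n-b_A)_+\le\rho_n(1+Aa_n/2)(w_{n-1}-b_A)_+$, and (E) gives $\limsup w_n\le b_A$.

By (S1), $u_n\le(1-(4K_0-A+o(1))a_n)u_{n-1}+\sigma^2a_n$. Applying (E) to $(u_n-\sigma^2/(4K_0-A))_+$ gives $\limsup u_n\le\sigma^2/(4K_0-A)$. Now use Theorem 1(i).

(ii) Both ratios in (12) are now $1+o(a_n)$, and $\phi_n(b_0)=b_0$. So (E) applies to $|w_n-b_0|$ with $\eta=2K_0$, and to $|u_n-\sigma^2/(4K_0)|$ with $\eta=4K_0$. ∎

### Proof of Theorem 2

That (a) implies (b) is immediate.

**Step 1: (b) implies (c).** Put $e_n=\sup_{k\ge n}(\mathbb EX_k^2)^{1/2}$, so that $e_n\to0$. The properties of $T_k^\sharp$ give $T_k^\sharp(x)=x+\delta a_kc_k+a_kh_k(x)$ with $|h_k(x)|\le2K_1|x|$. With all sums taken over $n\le k\le N$,

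$$\delta\sum a_kc_k+\sum\frac{a_k}{c_k}\xi_k=X_{N+1}-X_n-\sum a_kh_k(X_k).$$

Take second moments, using orthogonality on the left and Minkowski's inequality on the right:

$$\delta^2\Big(\sum a_kc_k\Big)^2+\sigma^2\sum\frac{a_k^2}{c_k^2}\le4\Big(1+K_1\sum a_k\Big)^2e_n^2.\tag{13}$$

For $N=n$, the left side is at least $2\delta\sigma a_n^2$. Thus $a_n/(1+K_1a_n)\to0$, and so $a_n\to0$.

For large $n$, the slope of $T_n^\sharp$ is at least $1-2K_1a_n\ge1/2$. Hence

$$\operatorname{Var}X_{n+1}\ge\operatorname{Var}T_n^\sharp(X_n)\ge(1-2K_1a_n)^2\operatorname{Var}X_n.$$

These variances are positive for $n\ge2$ and tend to zero, which forces $\sum a_n=\infty$. Finally, take $N=N(n)$ in (13). For large $n$ the sum of the steps is at most $2$, and (6) follows.

**Step 2: (c) implies (a).** By (6), $a_n^4=(a_nc_n)^2(a_n^2/c_n^2)\to0$. For large $n$, the sequence $y_n=m_n+v_n$ therefore satisfies

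$$y_{n+1}\le e^{-2K_0a_n}y_n+\delta a_nc_n+\sigma^2a_n^2/c_n^2.$$

By (6), there are $\varepsilon_n\to0$ such that $y_{N(n)+1}\le e^{-2K_0}y_n+\varepsilon_n$, and $y_k\le y_n+\varepsilon_n$ for $n\le k\le N(n)$. Applying these inequalities to consecutive windows gives $y_n\to0$. Theorem 1(i) completes the proof. ∎

### Proof of Theorem 3

Put $\lambda=\delta/(2K_0)$ and $\alpha_k=2K_0a_k$. Then $q=2\lambda/(2\lambda+1)$, and for moderate steps

$$\Phi_k(m)=(1-\alpha_k)m+\lambda\alpha_k(c_k-m)_+^2/c_k.$$

**Step 1: The sequences (7).** Write $\gamma=q/2$, $p=1-\gamma$ and $\omega=\gamma/p=\lambda/(\lambda+1)$. Then $\alpha_k=p/(k+\beta)$ and $c_k=c\,(n/(k+\beta))^\gamma$, where $c^2=p^2z\sigma/(qK_0\sqrt n)$. We use the inequality $1-s/x\le(x/(x+1))^s$, valid for $s,x>0$.

Since $\lambda(1-\omega)^2=\omega(1-\omega)$,

$$\Phi_k(\omega c_k)=\omega c_k(1-\omega\alpha_k)=\omega c_k\Big(1-\frac\gamma{k+\beta}\Big)\le\omega c_{k+1}.$$

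Thus $(m_{k+1}-\omega c_{k+1})_+\le\rho_k(m_k-\omega c_k)_+$. Moreover,

$$\prod_{j=k+1}^n\rho_j\le\Big(\frac{k+\beta+1}{n+\beta+1}\Big)^p,\qquad 0\le k\le n.$$

As $p>1/2$ and $c$ has order $n^{-1/4}$, we get $m_{n+1}\le\omega c+O(n^{-1/2})=(1+o(1))\omega c$.

The same product bound gives

$$\frac{a_k}{c_k}\prod_{j=k+1}^n\rho_j\le\frac p{2K_0cn}\Big(1+\frac1k\Big).$$

Squaring and summing, $v_{n+1}\le(1+o(1))\sigma^2p^2/(4K_0^2c^2n)$. Substituting the value of $c$ proves (9).

**Step 2: A one-step inequality for arbitrary sequences.** Lowering a step to $1/(K_0+K_1)$ cannot increase any $m_k$ or $v_k$. We may therefore assume that all steps are moderate.

Fix $\varepsilon>0$. Let $\widehat v_k$ obey the recursion for $v_k$ with $\widehat v_1=\varepsilon m_1^2$. Since $m_k\ge m_1\prod_{j<k}\rho_j$, we have $\widehat v_k\le v_k+\varepsilon m_k^2$. Define $P_k=(2K_0/\sigma)^2m_k^2\widehat v_k>0$. Then

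$$(1+\varepsilon)(m_k^2+v_k)\ge m_k^2+\widehat v_k\ge\frac\sigma{K_0}\sqrt{P_k}.\tag{14}$$

For a given $k$, write $t=\alpha_k/(1-\alpha_k)\le1/(2\lambda)$, $u=c_k/m_k$ and $y=t/u$. The recursions give

$$\frac1{P_{k+1}}=\frac{Q^2}{P_k+y^2},\qquad Q=\frac{(1+t)^2}{1+\lambda y(u-1)_+^2}.$$

The numerator of $Q$ minus its denominator equals $yG$, where

$$G=(2+t)u-\lambda(u-1)_+^2\le M(t):=2+t+\frac{(2+t)^2}{4\lambda}.$$

Hence $Q\le1+yM(t)$. There are three cases.

- If $G\le0$, then $Q\le1$ and $1/P_{k+1}\le1/P_k$.
- If $t\le\varepsilon$, the Cauchy-Schwarz inequality gives $1/P_{k+1}\le1/P_k+M(\varepsilon)^2$.
- If $G>0$ and $t>\varepsilon$, then $u\le\bar u$ for a constant $\bar u$ depending only on $\lambda$. Hence $1/P_{k+1}\le(1/y+M(t))^2\le C_\varepsilon:=\big(\bar u/\varepsilon+M(1/(2\lambda))\big)^2$.

**Step 3: Conclusion.** Uniformly over the sequences,

$$1/P_{n+1}\le\max\{1/P_1,\,C_\varepsilon\}+nM(\varepsilon)^2.$$

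Insert this in (14), let $n\to\infty$, and then let $\varepsilon\to0$. Since $M(0)=2+1/\lambda=2/q$, the lower limit in (8) is at least $q\sigma/(2K_0)$. Step 1 with $z=1$ gives the matching upper limit. ∎

### Proof of Theorem 4

We use Le Cam's two-point method, as do Polyak and Tsybakov (1990), with a pair of functions fitted to (F1). Take $X_1=0$.

**Step 1: The two functions.** Set $f_+(0)=0$, $f_-(x)=f_+(-x)$ and

$$f_+'(x)=\begin{cases}K_0(r-x),&x\le r,\\-\min\{K_1(x-r),\,K_0(x+r)\},&x>r.\end{cases}$$

Both functions satisfy (F1)–(F2), with maximizers $\pm r$. The difference $f_+-f_-$ is odd. Its derivative is $2K_0r$ on $[0,r]$ and $(2K_0r-(K_1-K_0)(x-r))_+$ for $x>r$. Consequently,

$$\sup_x|f_+(x)-f_-(x)|=\frac{2K_0K_1r^2}{K_1-K_0}=\frac{z\sigma}{\sqrt n}.$$

**Step 2: The likelihood ratio.** For the $i$th query point $x_i$, put $\Delta_i=\sqrt2\,(f_+(x_i)-f_-(x_i))/\sigma$. Then $\sum_{i\le2n}\Delta_i^2\le4z^2$.

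We use a standard padding device. Append one observation with conditional law $N(0,1)$ under $f_-$ and $N(\Delta_{2n+1},1)$ under $f_+$, where $\Delta_{2n+1}\ge0$ is chosen so that $\sum_{i\le2n+1}\Delta_i^2=4z^2$. The estimator may ignore this observation.

Under $f_-$, the log-likelihood ratio is $\ell=\sum\Delta_iZ_i-2z^2$. Here each $\Delta_i$ is determined by the past, and each $Z_i$ is conditionally standard normal. Successive conditioning gives $\mathbb E\exp(s\sum\Delta_iZ_i-2s^2z^2)=1$ for all real $s$. So $\ell\sim N(-2z^2,4z^2)$. The densities $p_\pm$ of the extended data therefore satisfy

$$\int\min\{p_+,p_-\}=2\,\mathbb P\big(N(0,1)>z\big),\qquad \int\sqrt{p_+p_-}=e^{-z^2/2}.$$

**Step 3: The risks.** The events $\{|\widehat x-r|<r\}$ and $\{|\widehat x+r|<r\}$ are disjoint. The two error probabilities thus sum to at least $\int\min\{p_+,p_-\}$, which proves the first claim. Pointwise minimization and the Cauchy-Schwarz inequality give the second:

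$$\frac12\int\big[(\widehat x-r)^2p_++(\widehat x+r)^2p_-\big]\ge2r^2\int\frac{p_+p_-}{p_++p_-}\ge r^2\Big(\int\sqrt{p_+p_-}\Big)^2=r^2e^{-z^2}.\qquad∎$$

### Proof of Theorem 5

**Step 1: Upper bounds.** Let $U$ be uniform on the unit ball. By the divergence theorem, $\mathbb E[X_{n+1}\mid\mathcal G_n]=T_n(X_n)$, where now $T_n(x)=x+2a_n\mathbb E\nabla f(x+c_nU)$. By (10) and Jensen's inequality,

$$\|T_n(x)\|\le|1-2Ka_n|\,\|x\|+2\delta a_n\sqrt{\|x\|^2+c_n^2}.$$

The right side is nondecreasing and $\rho_n$-Lipschitz in $\|x\|$. Since $\|\nabla f(y)\|\le K_1\|y\|$, we also have

$$\mathbb E\big[\|X_{n+1}-T_n(X_n)\|^2\mid\mathcal G_n\big]\le d^2a_n^2\big[\sigma^2/c_n^2+4K_1^2(\|X_n\|+c_n)^2\big].$$

Repeat (11) with balls in place of intervals, and bound the last term by Minkowski's inequality. Induction gives $\mathbb E(\|X_n\|-\bar m_n)_+^2\le\bar v_n$, which proves (i).

For (ii), put $b=\delta/\sqrt{K_0K_1}$, so that $B_n=bc_n$. This $b$ is a fixed point of $w\mapsto(1-2Ka_n)w+2\delta a_n\sqrt{w^2+1}$. The proof of Proposition 1(ii) then gives $\bar m_{n+1}\sim B_n$. Since $c_n\to0$,

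$$\bar v_{n+1}=(\rho_n^2+O(a_n^2))\bar v_n+(1+o(1))d^2\sigma^2a_n^2/c_n^2,$$

and the same argument gives $\bar v_{n+1}\sim V_n$.

**Step 2: The variance lower bound.** Take $f(x)=-K_0\|x\|^2/2$ and noise with conditional variance $\sigma^2$. Then

$$\mathbb E\|X_{n+1}\|^2\ge(1-2K_0a_n)^2\,\mathbb E\|X_n\|^2+d^2\sigma^2a_n^2/c_n^2.$$

Applying (E) to $(1-\mathbb E\|X_{n+1}\|^2/V_n)_+$ gives $R_{n+1}^{(d)}\ge(1-o(1))V_n$.

**Step 3: The bias lower bound.** Write $y=(y_1,y_\perp)$, and put $s=\sqrt{K_0/(2K)}$ and $t=\sqrt{K_1/(2K)}$, so that $s^2+t^2=1$. Consider the convex cone $C=\{y:t\|y_\perp\|\le sy_1\}$ and the function

$$f(y)=-\tfrac12K_0\|y\|^2-\delta\operatorname{dist}(y,C)^2.$$

Let $W(y)$ be $y$ minus its projection onto $C$. Then $\nabla f(y)+Ky=\delta(y-2W(y))$. Since $W(y)$ is orthogonal to $y-W(y)$, this vector has norm $\delta\|y\|$. So (10) holds.

We claim that $-W_1(y)\ge s(t\|y_\perp\|-sy_1)$ for all $y$.

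- On $C$, the left side is zero and the right side is nonpositive.
- On the polar cone $\{ty_1+s\|y_\perp\|\le0\}$, we have $W(y)=y$. The left side minus the right side is $-t(ty_1+s\|y_\perp\|)\ge0$.
- Elsewhere, $W(y)=(t\|y_\perp\|-sy_1)\,(-s,\ ty_\perp/\|y_\perp\|)$, and equality holds.

With $H=K_0K_1/K$, the claim gives $\partial_1f(y)\ge H(b\|y_\perp\|-y_1)$. By symmetry of $U$ and the triangle inequality,

$$\mathbb E\|x_\perp+cU_\perp\|\ge c\,\mathbb E\|U_\perp\|\ge c\,\mathbb E\|U_\perp\|^2=c\,\frac{d-1}{d+2}.$$

The mean $\mu_n$ of the first coordinate of $X_n$ therefore satisfies

$$\mu_{n+1}\ge(1-2Ha_n)\mu_n+2Ha_n\,\frac{d-1}{d+2}\,B_n.$$

Applying (E) to $\big(\frac{d-1}{d+2}-\mu_{n+1}/B_n\big)_+$ gives $\liminf\mu_{n+1}/B_n\ge\frac{d-1}{d+2}$. Since $R_{n+1}^{(d)}\ge\mu_{n+1}^2$, the proof is complete. ∎
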